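# A total variation approximation for the sorted Kendall's taus in high dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider tests of mutual independence built from the pairwise Kendall's taus of $n$ observations on $d$ continuous variables. Under the null hypothesis these taus are only pairwise independent, so each new statistic has needed its own limit theorem. In this paper, we approximate the joint null law of all their order statistics. For $\ln d\le n^{1/15}$, the sorted, unrounded taus are within $O(n^{-1/2+\varepsilon}\ln d)$ in total variation of a sorted sample of independent draws, once the number of odd discordance counts is given its correct, explicit law. In this range, every symmetric function of the taus can therefore be calibrated from independent draws. The parity correction cannot be omitted, and the exponent $1/2$ cannot be improved. A bound $O(n^{-1/2+\varepsilon})$ holds for every $d$ if a polynomially small fraction of independent draws is appended to the taus. The analogous approximation is false for Spearman's rho when $n^{1.01}\le d\le n^{1.2}$.

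**KEYWORDS** Complete independence; high dimensions; Kendall's tau; order statistics; total variation

**MATHEMATICS SUBJECT CLASSIFICATIONS** 62G10; 62G30; 62H15; 60F05

## 1. Introduction

Rank correlations give tests of independence that are distribution-free and need no moments. Let $\boldsymbol X=(X_1,\dots,X_d)^\top$ have continuous margins, and suppose that we observe $n$ independent and identically distributed (i.i.d.) copies of it. The hypothesis of interest is

$$H_0:\ X_1,\dots,X_d\ \text{are mutually independent}.$$

Many tests aggregate the $N=d(d-1)/2$ pairwise Kendall's taus. Mao (2018) and Leung and Drton (2018) obtained normal limits for $L_2$-type statistics, which suit dense alternatives. Han, Chen, and Liu (2017) obtained a Gumbel limit for the $L_\infty$-type statistic, which suits sparse alternatives.

Adaptive tests require joint null distributions. Shi, Jiang, Du, and Miao (2024) and Wang, Liu, Feng, and Ma (2024) showed that the two types are asymptotically independent when $\ln d=o(n^{1/3})$. Zhao, Wang, and Feng (2026) extended this to a fixed collection of $L_q$-type statistics, and Shi (2026) isolated the argument common to such results. Zhao and Ma (2026) treated sums of the largest squared Pearson correlations and proposed rank-based versions as a problem. Each of these results is a weak limit for finitely many prescribed statistics.

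In each case the limit is the one that independent correlations would give. Indeed, the proof of Lemma 3.2 of Shi et al. (2024) factorises joint exceedance probabilities as though the taus were mutually independent. They are not. When $d\gg n$, the ranks do not even contain enough information to generate $N$ independent taus. For Gaussian sample covariance matrices, an approximation by independent entries already requires $d^3=o(n)$ (Jiang and Li 2015; Bubeck, Ding, Eldan, and Rácz 2016).

However, the sum, the maximum and their combinations ignore which pair produced which tau. We ask whether *any* statistic that ignores the labels can detect the dependence among the taus. For $\ln d\le n^{1/15}$, we show that one parity count does, and that asymptotically nothing else does. The approximation is in total variation and involves no rounding. It therefore covers at once power sums, order statistics, higher criticism, and combinations of arbitrarily many of them with data-driven tuning. To our knowledge, no such approximation was available for a rank correlation. For larger $d$, we prove it after appending a small fraction of independent draws.

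The proof adds one variable at a time. Its second moment calculation is related to those for broken samples and permutation mixtures (Bai and Hsing 2005; Han and Niles-Weed 2024). That calculation alone fails for $d\gg n$, since one new ranking carries too little entropy. We overcome this with an exponential sum estimate, which shows that the histogram of the earlier taus influences the new ones only through a subspace of controlled dimension. The estimate draws on ideas from two-source extractors (Chor and Goldreich 1988; Raz 2005) and the gap Hamming problem (Chakrabarti and Regev 2012; Sherstov 2012).

Section 2 introduces the reference distribution. Section 3 gives the approximation and its limits. Section 4 applies it to adaptive tests, and Section 5 concludes. The proofs are in the Appendixes.

## 2. Preliminary: the histogram of Kendall's taus and its parity

Under $H_0$, the rank vectors $R_1,\dots,R_d$ are independent uniform permutations of $\{1,\dots,n\}$, where $n\ge2$. Put $M=n(n-1)/2$ and $\xi_{uv}(\sigma)=\operatorname{sign}\{\sigma(u)-\sigma(v)\}$. The number of discordant pairs of two permutations is

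$$I(\sigma,R)=\frac M2-\frac12\sum_{u<v}\xi_{uv}(\sigma)\xi_{uv}(R).$$

Kendall's tau is $\tau_{k\ell}=1-2I_{k\ell}/M$, where $I_{k\ell}=I(R_k,R_\ell)$. The sorted taus are equivalent to the histogram

$$H(a)=\#\{\ell<k:\ I_{k\ell}=a\},\qquad a=0,\dots,M.$$

For fixed $\sigma$ and uniform $R$, the law $p$ of $I(\sigma,R)$ is that of a sum of independent uniform variables on $\{0,\dots,j-1\}$, $j\le n$. It does not depend on $\sigma$, so entries indexed by the edges of a forest are independent. It is symmetric and unimodal, with variance $s^2=n(n-1)(2n+5)/72$. Write $x_a=(a-M/2)/s$.

**Lemma 2.1:** *If $I\sim p$, then $\Pr(|x_I|\ge x)\le2e^{-x^2/2}$ for $x\ge 0$. For large $n$ and $|x_a|\le n^{1/10}$,*

$$p(a)\ge cs^{-1}\exp(-x_a^2/2-6|x_a|).$$

The entries obey the exact constraint $(-1)^{I_{k\ell}}=\operatorname{sgn}(R_k)\operatorname{sgn}(R_\ell)$. Thus, if $B$ of the rank vectors are odd permutations, exactly $B(d-B)$ entries are odd. We call the sets of even and of odd permutations the *sign classes*, and define

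$$p_e(a)=2p(a)\mathbf 1\{a\equiv e\ (\mathrm{mod}\ 2)\},\qquad e=0,1.$$

If one argument of $I$ is fixed and the other is uniform on a sign class, then $I$ has law $p_0$ or $p_1$. The generating function of $p$ has a zero of order $\lfloor n/2\rfloor$ at $-1$. Hence $p_0$, $p_1$ and $p$ share all moments of order below $\lfloor n/2\rfloor$.

The *reference histogram* $H^*$ is generated as follows. Draw $B\sim\mathrm{Bin}(d,1/2)$, and then make $B(d-B)$ draws from $p_1$ and $N-B(d-B)$ draws from $p_0$, all independently. Given its number of odd entries, $H^*$ has the same law as the histogram of an i.i.d. sample from $p$ given that number.

## 3. The total variation approximation

Two lemmas carry the argument. Set

$$\lambda=n^{0.07},\qquad q=2\lceil3s\sqrt\lambda\,\rceil,\qquad J=\lfloor n^{0.925}\rfloor,\qquad\omega_0=n^{-0.61}.$$

The first lemma says that a summary of $J$ rankings, of the size of a histogram, cannot predict a rapidly oscillating character of their distances to a new ranking.

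**Lemma 3.1:** *Let $\sigma,R_1,\dots,R_J$ be independent, each uniform on a sign class. Let $Y$ be a function of $(R_1,\dots,R_J)$ with at most $e^{2q\lambda}$ values. If $\operatorname{dist}(\omega_l,\pi\mathbb Z)\ge\omega_0$ for $l=1,\dots,J$, then for large $n$,*

$$\mathrm E\left|\mathrm E\Big[\exp\Big\{\mathrm i\sum_{l=1}^J\omega_lI(\sigma,R_l)\Big\}\,\Big|\,Y,\sigma\Big]\right|\le e^{-cn}.$$

For the second lemma, let $\sigma,\sigma'$ be independent and uniform on the same sign class. Let $R$ be independent of them and uniform on the sign class for which $I(\sigma,R)$ has parity $e$. Put $Z=I(\sigma,R)$ and $Z'=I(\sigma',R)$. In the *reduced version*, both are taken modulo $q$. In either version, let $\nu_e$ be the law of $Z$, and define the matrix

$$T_e(a,a')=\frac{\Pr(Z=a,Z'=a'\mid\sigma,\sigma')-\nu_e(a)\nu_e(a')}{\{\nu_e(a)\nu_e(a')\}^{1/2}}.$$

Put $\eta=\|T_0\|_*+\|T_1\|_*$, where $\|\cdot\|_*$ is the sum of the singular values.

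**Lemma 3.2:** *For each $\varepsilon>0$, both versions satisfy $\mathrm E\eta^2\le C_\varepsilon n^{-1+\varepsilon}$. The reduced version also satisfies $\Pr(\eta>1/2)\le C\exp(-cn^{0.996})$.*

These lemmas yield our main result. We write $d_{\rm TV}$ for the total variation distance between laws.

**Theorem 3.1:** *Under $H_0$, for every $\varepsilon>0$ and $2\le d\le\exp(n^{1/15})$,*

$$d_{\rm TV}(H,H^*)\le C_\varepsilon\,n^{-1/2+\varepsilon}\ln d.$$

The bound tends to zero uniformly over this range. It is $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$ if $d$ is bounded by a power of $n$. The next theorem allows every dimension, at the price of a small padding.

**Theorem 3.2:** *Fix $A\ge1$ and $\varepsilon>0$. Let $H^\circ$ be the histogram of $z=\lfloor Nn^{-A}\rfloor$ draws from $p_0$ and $z$ draws from $p_1$, independent of each other and of $H$ and $H^*$. Under $H_0$,*

$$\sup_{d\ge2}d_{\rm TV}(H+H^\circ,\,H^*+H^\circ)\le C_{A,\varepsilon}\,n^{-1/2+\varepsilon}.$$

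The rate, the parity correction and the choice of Kendall's tau all matter.

**Theorem 3.3:** *Assume $H_0$.*

1. *For each $\varepsilon>0$, all large $n$ and all $d\ge3$, we have $d_{\rm TV}(H,H^*)\ge c_\varepsilon n^{-1/2-\varepsilon}$.*
2. *As $d\to\infty$, the distance from $H$ to the histogram of $N$ i.i.d. draws from $p$ stays bounded away from zero.*
3. *Let $n\to\infty$ and $n^{1.01}\le d\le n^{1.2}$. The distance between the sorted Spearman correlations and $N$ sorted i.i.d. draws from their null law tends to one.*

**Remark 3.1:** Part 3 is a counting obstruction, which no parity correction removes. Spearman's rho is spread over about $n^{5/2}$ values, whereas Kendall's tau is spread over about $n^{3/2}$. The two are asymptotically equivalent for one pair under $H_0$, so Theorem 3.1 cannot follow from their common linear approximation.

## 4. Application

### 4.1. Calibration of symmetric tests

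**Corollary 4.1:** *Let $2\le d\le\exp(n^{1/15})$, and let $\delta_n$ be the bound in Theorem 3.1.*

1. *If a test based on the sorted taus has size $\alpha$ under the law of $H^*$, its size under $H_0$ differs from $\alpha$ by at most $\delta_n$.*
2. *If $n\equiv2$ or $3\pmod4$, then under $H_0$ the order statistics of the $|\tau_{k\ell}|$ are within $\delta_n$, in total variation, of those of $N$ i.i.d. copies of $|\tau_{21}|$.*

Part 1 applies to the smallest $p$-value over any family of symmetric statistics, and the error does not grow with the family. By Theorem 3.2, its analogue holds for every $d$ if the test is applied to the padded sample. Given $B$, the histogram $H^*$ is a sum of two multinomial vectors. One replication therefore takes $O(n^2)$ binomial draws, whatever the dimension.

Part 2 shows that, for these $n$, the exact two-sided pairwise $p$-values may be treated as independent in any symmetric combination rule.

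### 4.2. The sum and the maximum

Let $S_\tau$ be $\sum_{\ell<k}\tau_{k\ell}^2$ standardised by its null mean and variance, and let $\Phi$ be the standard normal distribution function. Padding does not affect the limits of the sum and the maximum. Their asymptotic independence therefore needs no relation between $n$ and $d$.

**Corollary 4.2:** *Under $H_0$, as $\min(n,d)\to\infty$,*

$$\sup_{x,u}\Big|\Pr\Big(S_\tau\le x,\ \max_{\ell<k}|\tau_{k\ell}|\le u\Big)-\Phi(x)\Pr(|\tau_{21}|\le u)^N\Big|\to0.$$

## 5. Conclusion

For $\ln d\le n^{1/15}$, the null theory of symmetric functions of the pairwise Kendall's taus reduces to that of independent draws with one parity correction. For larger $d$, we have proved the reduction only with padding, and we do not know whether padding is necessary. The constants are not explicit, and we have not examined finite-sample accuracy.

## Appendix 1.

We first state the known results that we use. The positive constants $c,C$ may change between occurrences, and do not depend on $n$ or $d$.

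**Lemma A.1 (Rio 2009):** *Martingale differences satisfy $\|\sum D_j\|_K^2\le(K-1)\sum\|D_j\|_K^2$ for $K\ge2$. Applying this twice gives*

$$\Big\|\sum_{u<v}h_{uv}(U_u,U_v)\Big\|_K\le K\Big(\sum_{u<v}\|h_{uv}\|_K^2\Big)^{1/2}$$

*for independent $U_u$ and kernels that have mean zero in each argument.*

**Lemma A.2 (Hanson–Wright inequality, Rudelson and Vershynin 2013):** *If $\beta$ is uniform on $\{\pm1\}^b$ and $P$ is an orthogonal projection of rank $r$, then $\Pr(|P\beta|^2\le r/2)\le2e^{-c_0r}$ for an absolute constant $c_0>0$.*

**Lemma A.3 (Gowers 2008; Babai, Nikolov, and Pyber 2008):** *Let $n\ge6$, let $g,x$ be independent and uniform on the alternating group of degree $n$, and let $f_1,f_2$ have mean zero. Then*

$$\mathrm E_x|\mathrm E_gf_1(g)f_2(gx)|^2\le\|f_1\|_2^2\|f_2\|_2^2/(n-1).$$

**Lemma A.4 (U-statistic inequality, Hoeffding 1963):** *Kendall's $\tau$ and Spearman's $\rho$ of two independent uniform permutations satisfy $\Pr\{\max(|\tau|,|\rho|)\ge x\}\le Ce^{-cnx^2}$ for $x\ge0$.*

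**Lemma A.5 (Hunter, Pohoata, and Zhu 2026):** *For a uniform permutation $R$, every point probability of $\sum_uuR(u)$ is at most $n^{-5/2+o(1)}$.*

## Appendix 2.

We now give the proofs. We assume that $n$ is large, since the upper bounds are otherwise trivial. Let $\|x\|_{\mathbb T}=\operatorname{dist}(x,2\pi\mathbb Z)$, $b=2\lceil n^{0.61}\rceil$ and $t_0=n^{-0.31}$. The parameters satisfy

$$t_0/\omega_0=o(\sqrt b),\qquad t_0\sqrt b\ln b\to0,\qquad Jt_0\ge b,\qquad q\lambda=o(bn).\tag{A1}$$

**Proof of Lemma 2.1:** Put $g(y)=\ln(\sinh y/y)$. Then

$$L(y):=\ln\mathrm Ee^{yx_I}=\sum_{j\le n}\{g(jy/2s)-g(y/2s)\}.$$

Since $g(y)-y^2/6$ decreases on $(0,\infty)$, we have $L(y)\le y^2/2$. This gives the tail bound.

Now tilt the law by $e^{yx_I}$ with $y=|x_a|+3$. Taylor expansion gives $L(y)=y^2/2+o(1)$, $L'(y)=y+o(1)$ and $L''(y)=1+o(1)$. By Chebyshev's inequality, some $a'$ with $|x_{a'}-y|\le3$ has tilted probability at least $c/s$. By symmetry and unimodality, $p(a)\ge p(a')\ge(c/s)\exp\{y^2/2-y(y+3)\}$. ■

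The proof of Lemma 3.1 needs three further lemmas. For a real antisymmetric array $\theta$ and a uniform permutation $R$, define

$$\varphi(\theta)=\mathrm E\exp\Big\{-\frac{\mathrm i}2\sum_{u<v}\theta_{uv}\xi_{uv}(R)\Big\}.$$

Write $y\in[0,1)$ as $y=(1+\alpha)/4+y^\circ$, with $\alpha=\pm1$ and $y^\circ\in[0,1/2)$. If $\tilde y$ is written likewise with sign $\beta$, then almost everywhere

$$\operatorname{sign}(y-\tilde y)=\frac{\alpha-\beta}2+\operatorname{sign}(y^\circ-\tilde y^\circ)\frac{1+\alpha\beta}2.\tag{A2}$$

**Lemma A.6:** *Let $1/n\le t\le1$. If $\|\theta_{uv}\|_{\mathbb T}\ge t$ for at least $\gamma n^2$ pairs $u<v$, then $|\varphi(\theta)|\le Ce^{-cnt}$, where $c,C$ depend only on $\gamma>0$.*

**Proof:** Call these pairs good. Put $m=\lfloor nt\rfloor$, which we may assume is large, and $w=n/m\ge1/t$. Generate $R$ by ranking $n$ independent uniform points in $[0,m)$, and call the unit intervals windows. Colour each point red or blue by a fair coin.

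Condition on the colours, the windows, and the parts $y^\circ$ of the positions within the windows. Only the signs $\alpha_u$ remain random, and the expectation factorises over the windows. By (A2), the phase in a window is a function of the red signs, plus a function of the blue signs, plus $\frac14\sum\pm\theta_{uv}\alpha_u\alpha_v$ over red $u$ and blue $v$. Two applications of the Cauchy–Schwarz inequality bound the factor $\varphi_j$ of window $j$ by

$$|\varphi_j|^4\le\mathrm E\cos\Big(\sum_{u\text{ red},\,v\text{ blue}}\pm\theta_{uv}\zeta_u\zeta_v\Big)=\mathrm E\prod_{u\text{ red}}\cos^2\Big(\frac12\sum_{v\text{ blue}}\pm\theta_{uv}\zeta_v\Big).$$

Here the $\zeta_u$ are independent and equal $0,1,-1$ with probabilities $1/2,1/4,1/4$.

We may reduce the coefficients to $(-\pi,\pi]$. Let $S_j$ be their sum of squares. The product form shows that deleting a red index does not decrease the bound, and by symmetry the same holds for a blue index. Deleting the lightest of at least two rows, or columns, keeps at least half of the sum of squares. For a small constant $c'$, we can thus reach either a single coefficient whose square exceeds $c'$, or a block with sum of squares $S\in[\min(S_j,c'/2),c']$. In the first case the bound is at most $1-c$. In the second, the bilinear form has variance $S/4$ and fourth moment $O(S^2)$. In both cases,

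$$|\varphi_j|\le1-c\min(1,S_j).$$

Reveal the contents of the first $\lceil\gamma m/4\rceil$ windows one at a time. Except with probability $e^{-cn}$, they use at most $\gamma n/2$ points. As long as this limit is not exceeded, at least $\gamma n^2/2$ good pairs remain. The number of good red–blue pairs in the next window then has conditional mean at least $\gamma w^2/4$ and second moment at most $Cw^4$. By the Paley–Zygmund inequality, $S_j\ge\gamma/8$ with conditional probability at least $c$. Therefore $|\varphi(\theta)|\le(1-c)^{\gamma m/4}+e^{-cn}$. ■

**Lemma A.7:** *There are absolute constants $c_1,\gamma>0$ with the following property. Let $\alpha,\beta\in\{\pm1\}^b$ be independent, with densities at most $e^{c_1b}$ relative to the uniform law. If $\operatorname{dist}(\omega,\pi\mathbb Z)\ge\omega_0$ and $\vartheta\in\mathbb R$, then*

$$\Pr\{\|\omega\langle\alpha,\beta\rangle/2+\vartheta\|_{\mathbb T}\ge t_0\}\ge\gamma.$$

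**Proof:** Call a pair trivial if this norm is below $t_0$, and suppose that trivial pairs have probability above $1-\gamma$. Put $\tilde\omega=\operatorname{dist}(\omega,\pi\mathbb Z)$.

*Case 1: $\tilde\omega\ge100t_0$.* Let $j=\lfloor\pi/(2\tilde\omega)\rfloor$. Then $\operatorname{dist}(j\omega,\pi\mathbb Z)\ge\pi/4$ and $jt_0\le\pi/200$. The kernel $\exp(\mathrm ij\omega\alpha_1\beta_1/2)$ on $\{\pm1\}$ has singular values $|\cos(j\omega/2)|$ and $|\sin(j\omega/2)|$. Tensorising gives

$$|\mathrm E\exp(\mathrm ij\omega\langle\alpha,\beta\rangle/2)|\le e^{c_1b}\cos^b(\pi/8)=o(1)$$

for small $c_1$. Our supposition makes the left side at least $1/2$ for small $\gamma$, which is a contradiction.

*Case 2: $\tilde\omega<100t_0$.* The integer $\langle\alpha,\beta\rangle$ is even. Doubling the phase shows that, for a trivial pair, it lies within $w=2t_0/\omega_0$ of a fixed arithmetic progression with spacing at least $\Lambda=1/(20t_0)$. By (A1), $w=o(\sqrt b)$ and $\sqrt b\ln b=o(\Lambda)$.

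Consider the vectors $\beta$ that form a trivial pair with $\alpha$ with probability at least $1-2\gamma$. They have uniform measure at least $e^{-c_1b}/2$. The matrix $\mathrm E\alpha\alpha^\top$ has trace $b$, so at most $b/\ln^2b$ of its eigenvalues exceed $\ln^2b$. Classify these vectors by the integer parts of their coordinates along the corresponding eigenvectors. There are $e^{o(b)}$ classes, so one class $\mathcal B$ has uniform measure at least $e^{-2c_1b}$.

For $\beta,\beta_0\in\mathcal B$, we have $\mathrm E\langle\alpha,\beta-\beta_0\rangle^2\le b+4b\ln^2b=o(\Lambda^2)$. With probability at least $1-5\gamma$, both inner products are therefore near the same point of the progression, and so

$$|\langle\alpha,\beta-\beta_0\rangle|\le2w.\tag{A3}$$

The rest follows the method of Sherstov (2012). By Lemma A.2, if $c_1<c_0/4$ we can choose $\beta_0,\dots,\beta_{b/2}\in\mathcal B$, each at distance at least $\sqrt b/2$ from the span of its predecessors. With probability at least $1/2$, (A3) holds with $\beta=\beta_j$ for all $j$ in some set $S\subset\{1,\dots,b/2\}$ with $|S|\ge(1-10\gamma)b/2\ge0.4b$.

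Fix such an $S$. The Gram matrix of the vectors $(\beta_j-\beta_0)/\sqrt b$, $j\in S$, has determinant at least $4^{-|S|}$ and trace at most $4|S|$. Hence at least half of its eigenvalues exceed $e^{-12}$. The inequalities (A3) therefore imply $|P_S\alpha|^2\le Cw^2=o(b)$ for a fixed projection $P_S$ of rank at least $b/5$. Lemma A.2 and a union bound give

$$\frac12\le2e^{c_1b-c_0b/5}\sum_{j\le5\gamma b}\binom{b/2}j.$$

This is false for small $c_1$ and $\gamma$. ■

**Lemma A.8:** *Let $\sigma_1,\dots,\sigma_b$ be independent uniform permutations, and put $\psi_{uv}=\sum_j(-1)^j\xi_{uv}(\sigma_j)$. Fix $\omega,\vartheta$ as in Lemma A.7. With probability at least $1-e^{-cbn}$, at least $cn^2$ pairs $u<v$ satisfy $\|\omega\psi_{uv}+\vartheta\|_{\mathbb T}\ge t_0$.*

**Proof:** Generate the permutations by ranking the coordinates of independent uniform points $y_1,\dots,y_n\in[0,1)^b$. Then $\psi_{uv}=\psi(y_u,y_v)$ for a fixed function $\psi$. Call $(y,\tilde y)$ good if $\|\omega\psi(y,\tilde y)+\vartheta\|_{\mathbb T}\ge t_0$.

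We claim that independent $y,\tilde y$ with densities at most $e^{c_1b/2}$ form a good pair with probability at least $\gamma/2$. Decompose their coordinates as in (A2), and condition on $y^\circ$, $\tilde y^\circ$, $\sum(-1)^j\alpha_j$ and $\sum(-1)^j\beta_j$. The vectors $\alpha,\beta$ remain independent. Except with probability $2(b+1)e^{-c_1b/2}$, their conditional densities are at most $e^{c_1b}$. Moreover, $\psi$ is a constant plus $\frac12\sum\pm\alpha_j\beta_j$. Absorbing the signs into $\beta$ and applying Lemma A.7 proves the claim.

Put $m=\lfloor n/2\rfloor$ and $\mu=c_1b/(2m)\le1$. Let $G_j(y)$ count the good pairs among $(y,y_{m+1}),\dots,(y,y_{m+j})$, and put $W_j=\int e^{-\mu G_j(y)}\,dy$. The density $e^{-\mu G_{j-1}}/W_{j-1}$ is at most $e^{c_1b/2}$. By the claim, the points $\tilde y$ that form a good pair with probability below $\gamma/2$ under this density have measure at most $e^{-c_1b/2}$. If $y_{m+j}$ avoids this set, then $W_j\le e^{-\mu\gamma/4}W_{j-1}$.

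The sequence $W_j$ is nonincreasing. Hence $W_m\le e^{-\mu\gamma m/8}$, except with probability $2^me^{-c_1bm/4}$. On this event, $G=\sum_{u\le m}G_m(y_u)$ satisfies

$$\mathrm E(e^{-\mu G}\mid y_{m+1},\dots,y_{2m})=W_m^m\le e^{-\mu\gamma m^2/8}.$$

By Markov's inequality, $G\le\gamma m^2/16$ has conditional probability at most $e^{-cbn}$. ■

**Proof of Lemma 3.1:** Denote the exponential by $\chi$. There are functions $G_h(\sigma)$ of modulus at most one such that the quantity to be bounded equals $\mathrm E\{G_Y(\sigma)\chi\}$. Put $\Psi_h=\mathrm E_\sigma\{G_h(\sigma)\chi\}$. The quantity is then at most

$$\mathrm E\max_h|\Psi_h|\le\Big(\sum_h\mathrm E|\Psi_h|^b\Big)^{1/b}.$$

Expand the even power using copies $\sigma_1,\dots,\sigma_b$ of $\sigma$. Replacing these by uniform permutations costs a factor $2^b$, so

$$\mathrm E|\Psi_h|^b\le2^b\,\mathrm E\prod_{l=1}^J\Big|\mathrm E_{R_l}\exp\Big\{-\frac{\mathrm i\omega_l}2\sum_{u<v}\psi_{uv}\xi_{uv}(R_l)\Big\}\Big|.$$

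The density of $R_l$ relative to the uniform law is $1\pm e^{\mathrm i\pi I(\mathrm{id},R_l)}$. Thus the $l$th factor is at most $|\varphi(\theta)|+|\varphi(\theta')|$, where $\theta_{uv}=\omega_l\psi_{uv}$ and $\theta'_{uv}=\omega_l\psi_{uv}-\pi$ for $u<v$. Lemmas A.6 and A.8 and (A1) give

$$\mathrm E|\Psi_h|^b\le2^b\{2Je^{-cbn}+(Ce^{-cnt_0})^J\}\le e^{-c'bn}.$$

There are $e^{2q\lambda}=e^{o(bn)}$ values of $h$ at most, and the result follows. ■

**Proof of Lemma 3.2:** Fix $\varepsilon\le10^{-5}$. We call a quantity negligible if it is uniformly $O(n^{-K})$ for every fixed $K$. Call $(\sigma,\sigma')$ regular if its rank correlations satisfy $|\rho|\le n^{-1/500}$ and $|\tau|\le1/2$. By Lemma A.4, irregular pairs have probability at most $C\exp(-cn^{0.996})$. Each $T_e$ is a contraction, so $\eta\le n^2$ always. It therefore suffices to treat regular pairs. Write $I=I(\sigma,R)$ and $I'=I(\sigma',R)$.

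*Step 1: characteristic functions.* First let $R$ be uniform on all permutations. The characteristic function $\varphi(\omega,\omega')$ of $(I-M/2,I'-M/2)$ equals $\varphi(\theta)$, where $\theta_{uv}=\omega\xi_{uv}(\sigma)+\omega'\xi_{uv}(\sigma')$. Generate $R$ from independent uniform $U_u\in[0,1]$. The phase is

$$-\sum_u\theta_u(U_u-1/2)-\frac12\sum_{u<v}\theta_{uv}h(U_u,U_v),\tag{A4}$$

where $\theta_u=\sum_v\theta_{uv}$ and $h(x,y)=\operatorname{sign}(x-y)-2(x-y)$. The kernel $h$ is bounded by one and has mean zero in each argument. With $r^2=\omega^2+\omega'^2$,

$$|\theta_u|\le2nr,\qquad\sum_u\theta_u^2=\tfrac13(n^3-n)(r^2+2\rho\omega\omega').$$

Put $r_0=n^\varepsilon/s$, and let $|\omega|,|\omega'|\le\pi/2$. There are three ranges.

If $r\le2r_0$, then $\varphi(\omega,\omega')=\exp(-\sum\theta_u^2/24)+O(nr+n^5r^4)$. Hence

$$|\varphi(\omega,\omega')-\varphi(\omega,0)\varphi(0,\omega')|\le n^{-1/600}.$$

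If $r_0\le r\le n^{-0.9}$, at least $cn$ indices satisfy $|\theta_u|\ge cnr$. Select $m$ of them, with $m=\lfloor cn\rfloor$ when $r\le n^{-1.1}$ and $m=\lfloor\sqrt n\rfloor$ otherwise. Let $D$ be the part of the second sum in (A4) that involves a selected index. Lemma A.1 gives $\|D\|_K\le CKr\sqrt{mn}\le CKn^{-0.1}$. Expand $e^{\mathrm iD}$ with a remainder of order $K$, whose mean is $O(n^{-K/10})$. Each of the $O(n^{2K})$ resulting monomials involves at most $2K$ indices. Integrating over the other selected variables gives a factor at most $C\exp\{-cm\min(1,n^2r^2)\}\le C\exp(-cn^{2\varepsilon})$. Thus $\varphi(\omega,\omega')$ is negligible.

If $r\ge n^{-0.9}$, one of $|\omega+\omega'|$ and $|\omega-\omega'|$ lies in $[r,\pi]$. There are at least $M/4$ concordant and $M/4$ discordant pairs, so $\varphi(\omega,\omega')$ is negligible by Lemma A.6.

The same lemma makes $\varphi(\omega+\pi,\omega')$ negligible on the whole square, because $\min|\omega\pm\omega'|\le\pi/2$. Restricting $R$ to a sign class therefore changes the characteristic function negligibly there.

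We also need a tail bound. By Lemma A.1, the degenerate parts of $x_I$ and $x_{I'}$ exceed one in modulus with probability at most $Ce^{-c\sqrt n}$. By $\sinh y/y\le e^{y^2/6}$, the linear parts are jointly sub-Gaussian with variance factor $1+o(1)$. Hence, also on a sign class,

$$\Pr(|x_I|\ge x,\ |x_{I'}|\ge y)\le Ce^{-0.45(x^2+y^2)},\qquad0\le x,y\le n^{1/10}.\tag{A5}$$

*Step 2: inversion.* Now let $R$ be uniform on the sign class that gives parity $e$, and put

$$\Delta(a,a')=\Pr(I=a,I'=a'\mid\sigma,\sigma')-p_e(a)p_e(a').$$

Choose a real Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\kappa_a(x)=r_0\kappa\{r_0(x-a)\}$. By Step 1, the Fourier transform of $\Delta$ is negligible on the square outside $[-r_0,r_0]^2$. Inversion on $(e+2\mathbb Z)^2$ gives

$$|\Delta(a,a')|\le Cr_0^2n^{-1/600}\tag{A6}$$

and, up to a negligible error,

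$$\Delta(a,a')=4\sum_{i,j}\kappa_a(i)\kappa_{a'}(j)\Delta(i,j)=4\operatorname{Cov}\{\kappa_a(I),\kappa_{a'}(I')\mid\sigma,\sigma'\}.\tag{A7}$$

*Step 3: the central block.* Let $\mathcal C$ contain the integers of parity $e$ with $|x_a|\le10\sqrt{\ln n}$. Define $\mathcal C^+$ likewise with $10\sqrt{\ln n}+1$. Let $T^\circ$ be the $\mathcal C\times\mathcal C$ block of the unreduced $T_e$.

The value $\kappa_a(i)$ is negligible unless $|x_a-x_i|\le1$. By Lemma 2.1, the vector $(\kappa_a(i)/\sqrt{p_e(a)})_{a\in\mathcal C}$ has Euclidean norm at most $n^{2\varepsilon}e^{x_i^2/4}$ for $i\in\mathcal C^+$, and negligible norm otherwise. Since (A7) writes $T^\circ$ as a sum of rank-one matrices,

$$\|T^\circ\|_*\le Cn^{4\varepsilon}\sum_{i,j\in\mathcal C^+}|\Delta(i,j)|e^{(x_i^2+x_j^2)/4}+n^{-1}.\tag{A8}$$

Over this range, (A6) gives $\sum|\Delta|\le n^{3\varepsilon-1/600}$, while (A5) and Lemma 2.1 give $\sum|\Delta|e^{0.4(x_i^2+x_j^2)}\le C$. Hölder's inequality with weights $3/8$ and $5/8$ shows that $\|T^\circ\|_*=o(1)$, uniformly over regular pairs.

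For the second moment, Lemma 2.1 gives $\mathrm E\kappa_i(I)^2\le r_0^2n^\varepsilon e^{-x_i^2/2}$ for $i\in\mathcal C^+$. The variables $I$ and $I'$ are the inversion numbers of $R\sigma^{-1}$ and $R\sigma^{-1}(\sigma\sigma'^{-1})$, and $\sigma\sigma'^{-1}$ is uniform on the alternating group. Lemma A.3 and (A7) therefore give

$$\|\Delta(i,j)\mathbf 1_{\rm regular}\|_2\le Cr_0^2n^{\varepsilon-1/2}e^{-(x_i^2+x_j^2)/4}.$$

Minkowski's inequality in (A8) yields $\mathrm E(\|T^\circ\|_*^2\mathbf 1_{\rm regular})\le Cn^{-1+16\varepsilon}$.

*Step 4: the other entries.* In the unreduced version, $\Pr(I=a,I'=a'\mid\sigma,\sigma')$ has mean $p_e(a)p_e(a')$ and is at most $\min\{p_e(a),p_e(a')\}$. Each entry outside the central block thus has mean square at most $4n^{-50}$. There are at most $n^4$ such entries, so the second moment bound follows.

In the reduced version, represent each residue by an integer $a$ nearest to $M/2$. Then $|x_a|\le3\sqrt\lambda+1$ and $\nu_e(a)\ge p_e(a)$. Also, $I\equiv a\pmod q$ implies $|x_I|\ge|x_a|$. By Lemma 2.1, the central block differs negligibly from $T^\circ$. By (A5) and Lemma 2.1, every other entry has modulus at most $Cs\exp\{-0.19(x_a^2+x_{a'}^2)\}\le n^{-17}$. Thus $\|T_e\|_*\le\|T^\circ\|_*+n^{-1}$ for regular pairs. Since $\varepsilon$ can be arbitrarily small, both assertions follow. ■

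We next describe the addition of one variable. Condition on the signs of all the rank vectors. Fix $k\ge2$, and put $m=k-1$ and $\sigma=R_k$. In either the reduced or the unreduced version, let $Z_l=I(\sigma,R_l)$ for $l\le m$, and let $Y$ be the histogram of the entries among $R_1,\dots,R_m$. The parity $e_l$ of $Z_l$ is fixed, and we call it the type of $l$.

The vector $Z$ has law $\nu=\bigotimes_l\nu_{e_l}$. Let $f_h$ be its density relative to $\nu$ given $Y=h$. This density is *symmetric*, by which we mean invariant under permutations of the coordinates within each type. The *degree* refers to the Hoeffding decomposition under $\nu$, and norms are taken under $\nu$.

**Lemma A.9:** *The component of $f_h$ of degree one vanishes. Let $\mathcal W$ be a space of symmetric functions whose components have degrees in $\mathcal D\subset\{2,3,\dots\}$. The orthogonal projection onto $\mathcal W$ satisfies*

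$$\mathrm E\|P_{\mathcal W}f_Y\|_2^2\le\mathrm E\min\Big\{\dim\mathcal W,\ \sum_{j\in\mathcal D}\eta^j\Big\}.$$

**Proof:** Given $R_1,\dots,R_m$, each $Z_l$ still has law $\nu_{e_l}$. This proves the first assertion.

Let $(w_i)$ be an orthonormal basis of $\mathcal W$, and define $Z'$ from an independent copy $\sigma'$ of $\sigma$. By Jensen's inequality,

$$\mathrm E\|P_{\mathcal W}f_Y\|_2^2\le\sum_i\mathrm E\big|\mathrm E\{w_i(Z)\mid R_1,\dots,R_m\}\big|^2=\mathrm E\sum_i\mathrm E\{w_i(Z)\overline{w_i(Z')}\mid\sigma,\sigma'\}.$$

The inner sum has modulus at most $\dim\mathcal W$. It is also the trace of the compression to $\mathcal W$ of the conditional expectation operator between $Z$ and $Z'$.

Given $\sigma,\sigma'$, the pairs $(Z_l,Z'_l)$ are independent. The operator therefore preserves the symmetric functions of degrees $j_0,j_1$ in the two types, and acts on them as a restriction of $T_0^{\otimes j_0}\otimes T_1^{\otimes j_1}$. Its singular values there sum to at most $\|T_0\|_*^{j_0}\|T_1\|_*^{j_1}$. The sum over $j_0+j_1=j$ is at most $\eta^j$. ■

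**Lemma A.10:** *In the reduced version with $\ln d\le\lambda$, we can write $f_h=1+g_h+r_h$, where $g_h$ is symmetric with components of degree at least two, and*

$$\mathrm E\|g_Y\|_2^2\le C_\varepsilon n^{-1+\varepsilon},\qquad\mathrm E\|r_Y\|_1\le e^{-cn}.$$

**Proof:** Let $\Omega=(2\pi/q)\mathbb Z\cap(-\pi/2,\pi/2]$, which has $q/2$ elements. A function on the residues of parity $e$ has the expansion

$$g(a)=\frac2q\sum_{\omega\in\Omega}\Big\{\sum_{a'}g(a')e^{-\mathrm i\omega a'}\nu_e(a')\Big\}\frac{e^{\mathrm i\omega a}}{\nu_e(a)}.\tag{A9}$$

By Lemma 2.1, each function $e^{\mathrm i\omega a}/\nu_e(a)$ has $L^2(\nu_e)$ norm at most $e^{3\lambda}$. Let $V_e$ be spanned by the constants and those of these functions with $|\omega|<\omega_0$. Its dimension is at most $k_0=\lceil q\omega_0\rceil+2=O(n^{0.925})$. Let $\Pi_l$ be the orthogonal projection onto $V_{e_l}$ in coordinate $l$.

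Expand the identity operator as $\prod_l\{\Pi_l+(1-\Pi_l)\}$. Let $\mathcal P$ be the sum of the terms with fewer than $J$ factors $1-\Pi_l$. Grouping the other terms by their first $J$ such factors gives

$$1-\mathcal P=\sum_{|S|=J}\ \prod_{l\in S^-}\Pi_l\prod_{l\in S}(1-\Pi_l),\qquad S^-=\{l<\max S\}\setminus S.\tag{A10}$$

The sum is empty if $m<J$. Set $g_h=\mathcal Pf_h-1$ and $r_h=(1-\mathcal P)f_h$.

*The term $g_h$.* The orthogonal projection $\mathcal P$ commutes with permutations within types. It also commutes with the degree projections, because $1\in V_e$. Hence $g_h=P_{\mathcal W}f_h$, where $\mathcal W$ consists of the symmetric functions in the range of $\mathcal P$ with components of degree at least two.

Choose orthonormal bases of each $V_e$ and its complement. A symmetrised product of basis functions in this range is determined by fewer than $J$ factors from the complements and by at most $2k_0$ multiplicities. Therefore

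$$\dim\mathcal W\le(q+1)^Jd^{2k_0}=\exp\{O(n^{0.995})\}.$$

Lemmas A.9 and 3.2 give

$$\mathrm E\|g_Y\|_2^2\le2\mathrm E\eta^2+\dim\mathcal W\cdot\Pr(\eta>1/2)\le C_\varepsilon n^{-1+\varepsilon}.$$

*The term $r_h$.* Define the vector-valued function

$$F(\boldsymbol a)=\big(\Pr(Y=h\mid Z=\boldsymbol a)\big)_h=\big(\Pr(Y=h)f_h(\boldsymbol a)\big)_h,$$

and let $|\cdot|_1$ be the $\ell^1$ norm over $h$. Then $|F|_1=1$ everywhere, and $\mathrm E\|r_Y\|_1=\mathrm E|(1-\mathcal P)F(Z)|_1$.

Fix $S$ in (A10). By (A9),

$$\prod_{l\in S}(1-\Pi_l)F=\Big(\frac2q\Big)^J\sum_{\boldsymbol\omega}F_{\boldsymbol\omega}\prod_{l\in S}\chi_{l,\omega_l}.$$

The sum runs over $\boldsymbol\omega\in\Omega^S$ with every $|\omega_l|\ge\omega_0$. The function $\chi_{l,\omega_l}$ depends on coordinate $l$ only and has $L^2$ norm at most $e^{3\lambda}$. The coefficient is

$$F_{\boldsymbol\omega}(Z_{S^c})=\mathrm E\Big\{F(Z)\exp\Big(-\mathrm i\sum_{l\in S}\omega_lZ_l\Big)\,\Big|\,Z_{S^c}\Big\}.$$

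It is symmetric in the remaining coordinates, and $|F_{\boldsymbol\omega}|_1\le1$.

Now $Z_{S^c}$ is a function of $\sigma$ and $(R_l)_{l\notin S}$, and $Y$ takes at most $d^{2q}\le e^{2q\lambda}$ values. Conditioning on $(R_l)_{l\notin S}$ and applying Lemma 3.1, we obtain

$$\mathrm E|F_{\boldsymbol\omega}|_1^2\le\mathrm E|F_{\boldsymbol\omega}|_1\le\mathrm E\Big|\mathrm E\Big\{e^{-\mathrm i\sum_{l\in S}\omega_lZ_l}\,\Big|\,Y,\sigma,(R_l)_{l\notin S}\Big\}\Big|\le e^{-cn}.$$

It remains to apply the projections indexed by $S^-$. On functions $G$ that are symmetric in these coordinates, their product is a projection onto a space of dimension at most $d^{2k_0}$. If $(v_i)$ is an orthonormal basis of that space, then

$$\mathrm E\Big|\sum_i\mathrm E(G\bar v_i)\,v_i\Big|_1\le d^{2k_0}(\mathrm E|G|_1^2)^{1/2}.$$

Use this for $G=F_{\boldsymbol\omega}$ with the other coordinates fixed, and then average over them. Summing over $\boldsymbol\omega$ and $S$ gives

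$$\mathrm E\|r_Y\|_1\le d^Je^{3\lambda J}d^{2k_0}e^{-cn/2}=\exp\{O(n^{0.995})-cn/2\}.\qquad\blacksquare$$

**Proof of Theorems 3.1 and 3.2:** We keep the signs fixed, and treat both theorems together by taking $z=0$ for Theorem 3.1. Let $H_k$ be the padded histogram that uses the true entries among $R_1,\dots,R_k$. Every other entry is replaced by an independent draw from the law $\nu_e$ of the correct parity. Then $H_d$ is the true histogram, and $H_1$ is the reference histogram given $B$.

Let $t_k$ count the indices $k'>k$ with $\operatorname{sgn}R_{k'}=\operatorname{sgn}R_k$, and put $\mu_k=(1+t_k+z/d)^{-1}$. Suppose that $Z$ has $m_e$ coordinates of type $e$. The histograms $H_k$ and $H_{k-1}$ share $z_e\ge t_km_e+z$ independent draws of that type.

Given $Y=h$, the likelihood ratio of $H_k$ to $H_{k-1}$ is obtained by symmetrising $f_h$ over all $m_e+z_e$ coordinates of each type. This preserves degrees. It multiplies the squared norm of a symmetric component of degrees $j_0,j_1$ by

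$$\prod_{e=0}^1\binom{m_e}{j_e}\Big/\binom{m_e+z_e}{j_e}\le\mu_k^{j_0+j_1}.$$

Thus, if $f_h=1+\sum_{j\ge2}g_{h,j}+r_h$ with $g_{h,j}$ symmetric of degree $j$, then

$$d_{\rm TV}(H_k,H_{k-1})\le\mathrm E\|r_Y\|_1+\Big(\sum_{j\ge2}\mu_k^j\,\mathrm E\|g_{Y,j}\|_2^2\Big)^{1/2}.\tag{A11}$$

Within each sign class, the $t_k$ are distinct elements of $\{0,\dots,d-1\}$.

For Theorem 3.1, use the reduced version, noting that $n^{1/15}\le\lambda$. By Lemma A.10, the right side of (A11) is at most $e^{-cn}+C\mu_kn^{-1/2+\varepsilon}$. Since $\sum_k\mu_k\le2(1+\ln d)$, the reduced histograms are within $Cn^{-1/2+\varepsilon}\ln d$. By Lemma 2.1, all entries of both models satisfy $|I-M/2|<q/2$, except with probability $CNe^{-4.5\lambda}\le Ce^{-2.5\lambda}$. On this event, the residues determine the entries. Averaging over the signs proves Theorem 3.1.

For Theorem 3.2, the case $d\le n^{A+4}$ follows from Theorem 3.1. Otherwise $z/d\ge n^3$, so $\mu_k\eta\le1/2$ always. Use the unreduced version with $r_h=0$. Lemma A.9 gives $\mathrm E\|g_{Y,j}\|_2^2\le\mathrm E\eta^j$, so the right side of (A11) is at most $\mu_k(2\mathrm E\eta^2)^{1/2}$. Finally, $\sum_k\mu_k\le2\ln(1+d^2/z)\le C\ln n$, and Lemma 3.2 completes the proof. ■

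**Proof of Theorem 3.3:** (1) Put $W=N^{-1/2}\sum_ax_aH(a)$, and define $W^*$ from $H^*$. Since $p_0$ and $p_1$ share the first three moments of $p$, we have $\mathrm EW^{*3}=0$. By symmetry and independence along forests, only triangles contribute to $\mathrm EW^3$.

Let $\Gamma$ be the covariance matrix of $(\xi_{uv}(R))_{u<v}$. Since $\mathrm E\xi_{uv}\xi_{uw}=1/3$ for distinct $u,v,w$, the vectors $(a_u-a_v)_{u<v}$ form an $(n-1)$-dimensional space of eigenvectors with eigenvalue $(n+1)/3$. Hence

$$|\mathrm EW^3|=6\binom d3N^{-3/2}\frac{\operatorname{tr}\Gamma^3}{(2s)^3}\ge cn^{-1/2}.$$

By Lemmas 2.1 and A.1, $W$ and $W^*$ have bounded moments of each fixed order $K$. A maximal coupling and Hölder's inequality give $cn^{-1/2}\le C_Kd_{\rm TV}(H,H^*)^{1-3/K}$. Taking $K$ large proves the claim.

(2) The number of odd entries of $H$ is at most $d^2/4$. For an i.i.d. sample it is $\mathrm{Bin}(N,1/2)$, which exceeds $d^2/4$ with probability tending to $1-\Phi(2^{-1/2})$.

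(3) The sorted Spearman correlations take at most $(n!)^d=e^{o(N)}$ values. By Lemma A.5, a sorted i.i.d. sample equals any given list with probability at most $N!\,(n^{-5/2+o(1)})^N\le e^{-N}$. It therefore lies in the support of the true law with probability tending to zero. ■

**Proof of Corollary 4.1:** Part 1 follows from the definition of total variation. In part 2, $M$ is odd, so the map $a\mapsto M-a$ exchanges $p_0$ and $p_1$ and preserves $|\tau|$. The absolute taus of the reference sample are therefore i.i.d. ■

**Proof of Corollary 4.2:** Put $a=N\Pr(|\tau_{21}|>u)$. By pairwise independence and Chebyshev's inequality, the first probability in the statement is at most $1/a$. The second term is at most $e^{-a}$. It thus suffices to treat bounded $a$.

Both $B(d-B)$ and a $\mathrm{Bin}(N,1/2)$ variable equal $N/2+O_P(d)$. By Theorem 3.2 with $A=1$, we can pass from $H$ to an i.i.d. histogram, outside an event of probability $o(1)$, by adding and removing a bounded number of groups of draws. Each group contains $o_P(N)$ draws, which are independent with laws $p_0$ or $p_1$ given their numbers. These laws share the first four moments of $p$, and their tails are at most twice those of $p$. Hence $S_\tau$ changes by $o_P(1)$, and with probability $1-o(1)$ no added or removed absolute tau exceeds $u$.

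For the i.i.d. sample, condition on the maximum being at most $u$. The terms remain i.i.d. By Hölder's inequality, the standardised sum has conditional mean $O\{\sqrt N(a/N)^{3/4}\}=o(1)$ and variance $1+o(1)$. Lyapunov's theorem finishes the proof. ■
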